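\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}
  {\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}
  {\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\wh}{\widehat}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ols}{\mathrm{ols}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A Short Asymptotic Analysis of Fixed Minibatch Momentum Methods
for Linear Regression Models}\\[2mm]
Claude. Autonomous unpublished manuscript
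\end{center}

\begin{abstract}
Gradient descent with momentum is often run by cycling through a fixed
partition of the sample. For linear regression, \citet{gao21} described when
this algorithm converges, how fast it does so, and how its limit compares
with the least squares estimator. We give a short and self-contained proof of
their theory. We first obtain the numerical results from one scalar identity
and a factorization of the recurrence. We then obtain the statistical results
from two exact linear equations, which replace the series expansion of a block
inverse. The second equation shows that no bias term is needed, and it gives
the asymptotic covariance in closed form. Finally, we show by examples that two
of the original assertions require correction. The covariance contains a
nonzero cubic term in the learning rate, and divergence requires a condition on
the starting point. Both are proved in corrected form.
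\end{abstract}
\noindent\textbf{KEYWORDS:} Gradient Descent, Momentum Method, Fixed Minibatch,
Asymptotic Normality

\csection{INTRODUCTION}

A dataset that exceeds the available memory is usually split into minibatches,
which are visited in turn over many epochs. Each visit produces a gradient
step, commonly with the momentum term of \citet{polyak64}. When the partition
and the learning rate stay fixed, the iterates typically approach a cycle with
one point for each minibatch. The points of this cycle are the estimators that
the user actually obtains, so their statistical quality is of direct interest.

Several lines of research bear on this problem. For full gradients on a
quadratic loss, the convergence rate goes back to \citet{polyak64}, and
\citet{goujaud23} describe it for all tuning parameters. For independently
sampled minibatches, acceleration has been studied by \citet{bollapragada22}
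and \citet{tang23}. For a sample that is shuffled only once,
\citet{domingo22} computed the stationary variance by Fourier analysis, under
an approximation that gives all the losses the same Hessian.

The work closest to ours is \citet{gao21}, on fixed minibatch gradient descent
with momentum (FMGDM) for linear regression. Their Theorems 1--3 concern the
existence of the cycle and convergence to it. Their Theorems 4 and 5, the main
statistical results, compare the cycle with the ordinary least squares (OLS)
estimator and establish its asymptotic normality. \citet{qi23} developed a
parallel theory without momentum. The proofs of \citet{gao21} involve three
substantial calculations. These are a case analysis of the spectrum of a
companion matrix, an expansion through three orders of all four blocks of an
inverse matrix, and the propagation of that expansion through a mean and a
covariance.

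We show that all three calculations can be avoided. First, a single identity
for the moduli of two roots gives the stability region and every optimal
tuning. Second, centering the cycle at the OLS estimator gives an exact
equation that contains both parts of their Theorem 4. Third, centering it at
the true parameter reduces their Theorem 5 to the central limit theorem and a
sum over roots of unity. We prove all five theorems and keep their numbering.
Theorems 1, 2(a), 3 and 4 are obtained as originally stated, or in a stronger
form. Theorem 2(b) and the order of the remainder in Theorem 5 are false as
stated, and we prove corrected versions. These remarks refer to the arXiv
version; we have not compared it with the journal version \citep{gao23}.

Several ingredients are known. Our proof of Theorem 1 is in substance the
circulant argument of \citet{gao21}. The identity for the roots is a compact
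form of the triangular level sets in \citet[Lemma 2.4]{goujaud23}, and is
related to the classical Schur--Cohn test. The weighted norm in Lemma
\ref{lem:contract} is an explicit instance of a standard device
\citep[Lemma 5.6.10]{horn12}. \citet[Section 2.4]{qi23} use the fact that the
minibatch gradients at the OLS estimator sum to zero, and a sum over roots of
unity of the kind in Theorem 5 appears in \citet[equation (16)]{domingo22}. Our
contribution is the short derivation, together with the exact formulas and the
corrections that it yields.

Section 2 states the results, and Section 3 gives two examples that can be
solved by hand. Section 4 concludes. The theorems are proved in Appendix A,
with the help of two lemmas in Appendix B.

\csection{MOMENTUM GRADIENT DESCENT ON A FIXED PARTITION}

\csubsection{The Model and the Algorithm}

Let $Y_i=X_i^\top\theta_0+\varepsilon_i$ for $1\le i\le N$, with
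$X_i\in\mR^p$. We spell out the usual assumptions of this model. The pairs
$(X_i,\varepsilon_i)$ are independent and identically distributed, with
$E(\varepsilon_i\mid X_i)=0$ and $E(\varepsilon_i^2\mid X_i)=\sigma^2>0$. The
matrix $\Sigma_{xx}=E(X_iX_i^\top)$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors
$w_1,\dots,w_p$. The sample is partitioned, independently of the data, into
$M\ge2$ minibatches of size $n=N/M$. We condition on the partition, fix $p$ and
$M$, and let $n\to\infty$. Throughout, $\|\cdot\|$ denotes the Euclidean norm
or the associated operator norm.

Let $\wh\Sigma_{xx}^{(m)}$, $\wh\Sigma_{xy}^{(m)}$ and $\xi_m$ be the averages
of $X_iX_i^\top$, $X_iY_i$ and $X_i\varepsilon_i$ over minibatch $m$, where
minibatch indices are read modulo $M$. Write $\wh\Sigma_{xx}$ and
$\wh\Sigma_{xy}$ for the whole-sample averages, so that
$\wh\theta_\ols=\wh\Sigma_{xx}^{-1}\wh\Sigma_{xy}$. Given a learning rate
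$\alpha>0$, a momentum parameter $\gamma\ge0$ and a starting pair
$(x_{-1},x_0)$, the FMGDM algorithm is
\begin{equation}\label{eq:alg}
x_k=x_{k-1}+\gamma(x_{k-1}-x_{k-2})
-\alpha\big(\wh\Sigma_{xx}^{(k)}x_{k-1}-\wh\Sigma_{xy}^{(k)}\big),\qquad k\ge1.
\end{equation}
The estimate from minibatch $m$ in epoch $t\ge0$ is
$\wh\theta^{(t,m)}=x_{tM+m}$.

\csubsection{The Stable Solution}

A stable solution is an $M$-periodic solution
$\wh\theta^{(1)},\dots,\wh\theta^{(M)}$ of \eqref{eq:alg}. Put $q=Mp$, and
stack the vectors $\wh\theta^{(m)}$, $\wh\Sigma_{xy}^{(m)}$ and $\xi_m$ into
$\wh\theta^*$, $\wh\Sigma_{xy}^*$ and $\xi$ in $\mR^q$. Let $L$ be the cyclic
shift of blocks, $(Ly)_m=y_{m-1}$, and define
\[
A=(I_q-L)(I_q-\gamma L),\qquad
\wh B=\diag\big(\wh\Sigma_{xx}^{(1)},\dots,\wh\Sigma_{xx}^{(M)}\big)L,\qquad
\wh\Omega=A+\alpha\wh B.
\]
Then the stable solutions are exactly the solutions of
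\begin{equation}\label{eq:stable}
\wh\Omega\,\wh\theta^*=\alpha\wh\Sigma_{xy}^*.
\end{equation}

\begin{theorem}\label{thm:stable}
{\sc (Stable Solution)} Let $\gamma\ne1$ and $\alpha\lambda_j\notin
\{0,2(1+\gamma)\}$ for all $j$. Then the probability that $\wh\Omega$ is
invertible tends to one.
\end{theorem}

The proof is in Appendix A.1. It uses the quadratics
\[
\chi_0(z)=(z-1)(z-\gamma),\qquad
\chi_j(z)=\chi_0(z)+\alpha\lambda_jz\quad(1\le j\le p),
\]
which also govern the rest of the theory. Their roots determine the numerical
behavior, and their values at the $M$-th roots of unity determine the
statistical behavior.

\csubsection{Numerical Convergence Properties}

We next ask whether the algorithm finds the stable solution.

\begin{theorem}\label{thm:conv}
{\sc (Numerical Convergence)} (a) Let $\gamma<1$ and
$\alpha<2(1+\gamma)/\lambda_1$. With probability tending to one,
$\wh\theta^{(t,m)}\to\wh\theta^{(m)}$ as $t\to\infty$, for every $m$ and every
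starting pair. (b) Let $\gamma>1$ or $\alpha>2(1+\gamma)/\lambda_1$, and let
the starting pair be conditionally independent of the errors given the
covariates. With probability tending to one, $\wh\theta^{(t,m)}$ is unbounded
in $t$ for every $m$.
\end{theorem}

The proof is in Appendix A.2. Part (b) covers every deterministic start and
every start drawn independently of the data. \citet{gao21} assume instead that
$\wh\theta^{(0,m)}\ne\wh\theta^{(m)}$, which Section 3.1 shows to be
insufficient. An unstable recurrence can still have decaying solutions. These
must be ruled out, so our proof of (b) is longer than the original argument.

To describe the speed, let $\rho$ be the largest modulus of a root of
$\chi_1,\dots,\chi_p$. This is the convergence factor used by \citet{gao21}.

\begin{theorem}\label{thm:speed}
{\sc (Numerical Convergence Speed)} Let $\gamma<1$ and
$\alpha<2(1+\gamma)/\lambda_1$. Then $\gamma\le\sqrt\gamma\le\rho<1$, and any
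stable solution satisfies, for all $t\ge1$ and $1\le m\le M$,
\[
\|\wh\theta^{(t,m)}-\wh\theta^{(m)}\|\le(\rho^M+\zeta_n+\eta_t)^t
\big(\|\wh\theta^{(0,m)}-\wh\theta^{(m)}\|
+\|\wh\theta^{(0,m-1)}-\wh\theta^{(m-1)}\|\big).
\]
Here $\zeta_n\to_p0$ does not depend on $t$, and $\eta_t\to0$ is nonrandom and
does not depend on $n$. With $\kappa=\lambda_1/\lambda_p$, the following also
hold.
\begin{enumerate}
\item[(a)] The minimum of $\rho$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It is
attained at $\alpha=4/(\sqrt{\lambda_1}+\sqrt{\lambda_p})^2$ and
$\gamma=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$.
\item[(b)] For $\gamma=0$, we have
$\rho=\max\{|1-\alpha\lambda_1|,|1-\alpha\lambda_p|\}$. Its minimum is
$(\kappa-1)/(\kappa+1)$, attained at $\alpha=2/(\lambda_1+\lambda_p)$.
\item[(c)] Fix $\alpha<1/\lambda_1$. Then $\rho=1-\alpha\lambda_p$ for
$\gamma=0$, and $\rho<1-\alpha\lambda_p$ for
$0<\gamma<(1-\alpha\lambda_p)^2$. The minimum over $\gamma$ is
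$1-\sqrt{\alpha\lambda_p}$, attained at $\gamma=(1-\sqrt{\alpha\lambda_p})^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.3, where $\zeta_n$ and $\eta_t$ are given
explicitly. In the original proof, $\eta_t$ comes from Gelfand's formula for a
random matrix and therefore depends on the data.

\csubsection{Statistical Properties of the Stable Solution}

We now compare $\wh\theta^*$ with $\wh\theta_\ols^*=\one_M\otimes\wh\theta_\ols$.
Let $P_1=M^{-1/2}\one_M\otimes I_p$, complete it to an orthogonal matrix
$[P_1,P_2]$, and put $A_{22}^P=P_2^\top AP_2$. Define
\[
H=P_2(A_{22}^P)^{-1}P_2^\top,\qquad
\wh W=I_q-P_1\wh\Sigma_{xx}^{-1}P_1^\top\wh B,\qquad
\wh g=\wh\Sigma_{xy}^*-\wh B\wh\theta_\ols^*.
\]
The vector $\wh E=\wh WH\wh g$ is the leading error term of \citet{gao21}. By
$\wh E\{1+O_p(a)\}$ we mean a vector whose distance from $\wh E$ is
$O_p(a)\|\wh E\|$.

\begin{theorem}\label{thm:ols}
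{\sc (Relationship with the OLS Estimator)} If $\wh\Sigma_{xx}$ is invertible,
then any stable solution satisfies
\begin{equation}\label{eq:exact}
(I_q+\alpha\wh WH\wh B)(\wh\theta^*-\wh\theta_\ols^*)=\alpha\wh E.
\end{equation}
In both of the following regimes, $\wh\Omega$ is invertible with probability
tending to one.
\begin{enumerate}
\item[(a)] For fixed $\gamma$ and $\alpha\to0$, we have
$\wh\theta^*=\wh\theta_\ols^*+\alpha\wh E\{1+O_p(\alpha)\}$.
\item[(b)] For fixed $\alpha$ and $\gamma\to\infty$, we have
$\|(A_{22}^P)^{-1}\|\to0$ and
$\wh\theta^*=\wh\theta_\ols^*+\alpha\wh E\{1+O_p(\|(A_{22}^P)^{-1}\|)\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.4. Both regimes are instances of the single
condition $\alpha\|H\|\to0$, and the tuning parameters may vary with $n$ at any
rate. Our last theorem gives the limiting distribution. Below, sums over $z$
run over the $M$-th roots of unity, and $d_\gamma$ is the norm of the first row
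of $H$.

\begin{theorem}\label{thm:clt}
{\sc (Asymptotic Normality)} For fixed $\alpha$ and $\gamma$ as in Theorem
\ref{thm:stable}, and for every $m$,
\begin{equation}\label{eq:V}
\sqrt N(\wh\theta^{(m)}-\theta_0)\to_dN_p\big(0,\sigma^2V(\alpha)\big),\qquad
V(\alpha)=\sum_{j=1}^p\sum_z\frac{\alpha^2\lambda_j}{|\chi_j(z)|^2}\,w_jw_j^\top.
\end{equation}
For fixed $\gamma$ and $\alpha\to0$,
\begin{equation}\label{eq:expand}
V(\alpha)=\Sigma_{xx}^{-1}+\alpha^2Md_\gamma^2\Sigma_{xx}
+\alpha^3c_\gamma\Sigma_{xx}^2+O(\alpha^4),
\end{equation}
where
\[
Md_\gamma^2=\sum_{z\ne1}\frac1{|z-1|^2|z-\gamma|^2},\qquad
c_\gamma=\sum_{z\ne1}\frac{1+\gamma}{|z-1|^2|z-\gamma|^4}.
\]
If $\gamma$ is fixed and $\alpha=\alpha_n\to0$, then
$\sqrt N(\wh\theta^{(m)}-\theta_0)\to_dN_p(0,\sigma^2\Sigma_{xx}^{-1})$.
\end{theorem}

The proof is in Appendix A.5. The original statement allows for a bias
$\wh b_m(\alpha)=O_p(\alpha^2n^{-3/2})$, and \eqref{eq:V} shows that it may be
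taken to be zero. The original statement also omits the cubic term of
\eqref{eq:expand}. Since $c_\gamma>0$, its remainder must read $O(\alpha^3)$
rather than $O(\alpha^4)$. The conclusions of \citet{gao21} about statistical
efficiency are unaffected.

\csection{TWO EXAMPLES}

Both corrections can be checked directly. Take $p=1$ and $X_i=\pm1$ with equal
probabilities, so that $\wh\Sigma_{xx}^{(m)}=\Sigma_{xx}=1$ for every $m$.

\csubsection{Numerical Convergence}

Let $\gamma=1/2$ and $\alpha=15/4>2(1+\gamma)$. Then
$\chi_1(z)=(z+2)(z+1/4)$, and there is a unique stable solution. The sequence
$x_k=\wh\theta^{(k)}+(-1/4)^k$ solves \eqref{eq:alg}. It differs from the
stable solution at every step, and yet it converges to it. Hence the condition
$\wh\theta^{(0,m)}\ne\wh\theta^{(m)}$ does not force divergence.

\csubsection{Statistical Efficiency}

Let $\gamma=0$, $M=3$, $0<\alpha<1$ and $r=1-\alpha$. Solving
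\eqref{eq:stable} gives
$\wh\theta^{(3)}-\theta_0=(\xi_3+r\xi_2+r^2\xi_1)/(1+r+r^2)$. The $\xi_m$ are
independent with variance $\sigma^2/n$. Therefore
\[
\frac{N\operatorname{var}(\wh\theta^{(3)})}{\sigma^2}
=\frac{3(1+r^2+r^4)}{(1+r+r^2)^2}
=1+\frac{2\alpha^2}{3-3\alpha+\alpha^2}
=1+\frac23\alpha^2+\frac23\alpha^3+O(\alpha^4).
\]
This agrees with \eqref{eq:V} and exhibits the cubic term in \eqref{eq:expand}.

\csection{CONCLUDING REMARKS}

The statistical theory of the FMGDM estimator becomes short when equation
\eqref{eq:stable} is centered before it is solved. Centering at
$\wh\theta_\ols$ gives Theorem \ref{thm:ols}, and centering at $\theta_0$ gives
Theorem \ref{thm:clt}. Two topics deserve further study. First,
\eqref{eq:exact} and Lemma \ref{lem:contract} are deterministic, so they may be
useful when $p$ or $M$ grows with $n$. Second, Lemma \ref{lem:contract} does
not use periodicity, so it may help in the study of minibatches that are
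reshuffled in every epoch.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX A}

\scsubsection{Appendix A.1 Proof of Theorem \ref{thm:stable}}

By the law of large numbers,
$\wh\Omega\to_p\Omega=A+\alpha(I_M\otimes\Sigma_{xx})L$. The vectors
\[
\phi_{z,j}=M^{-1/2}(z,z^2,\dots,z^M)^\top\otimes w_j\qquad(z^M=1,\ 1\le j\le p)
\]
form an orthonormal basis of $\mathbb C^q$, and $L\phi_{z,j}=z^{-1}\phi_{z,j}$.
Hence
\begin{equation}\label{eq:fourier}
A\phi_{z,j}=z^{-2}\chi_0(z)\phi_{z,j},\qquad
\Omega\phi_{z,j}=z^{-2}\chi_j(z)\phi_{z,j}.
\end{equation}
The values $\chi_j(1)=\alpha\lambda_j$ and
$\chi_j(-1)=2(1+\gamma)-\alpha\lambda_j$ are nonzero. A nonreal root $z$ on the
unit circle would give $\gamma=z\bar z=1$. Thus
$\det\wh\Omega\to_p\det\Omega\ne0$. \qed

\scsubsection{Appendix A.2 Proof of Theorem \ref{thm:conv}}

The difference of two solutions of \eqref{eq:alg} satisfies
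\begin{equation}\label{eq:err}
e_k=\{(1+\gamma)I_p-\alpha\Sigma_{xx}+F_k\}e_{k-1}-\gamma e_{k-2},\qquad
F_k=\alpha(\Sigma_{xx}-\wh\Sigma_{xx}^{(k)}),
\end{equation}
and $\delta=\max_k\|F_k\|\to_p0$.

\medskip\noindent\textbf{Proof of (a).} Lemma \ref{lem:roots} gives $\rho<1$.
Put $h=(1-\rho)/2$. With probability tending to one, the stable solution exists
and $\delta\le h^2$. Then $\rho+\delta+h<1$, and Lemma \ref{lem:contract} shows
that $x_k-\wh\theta^{(k)}\to0$.

\medskip\noindent\textbf{Proof of (b).} Fix $m$. By Lemma \ref{lem:roots}, some
$\chi_j$ has a root $z$ with $|z|>1$.

\textsc{Step 1.} Solve \eqref{eq:err} from $e_{-1}=z^{-1}w_j$ and $e_0=w_j$. We
claim that $a_t=e_{tM+m}$ is unbounded whenever $\delta$ is below a fixed
positive threshold. Let $T$ be the shift $(Ta)_t=a_{t+1}$. Each epoch acts on
the pair $(e_{tM+m},e_{tM+m-1})$ by the same $2p\times2p$ matrix. By the
Cayley--Hamilton theorem, $f(T)a=0$ for a monic $f$ of degree $2p$. If $a$ is
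bounded, each factor $T-\mu$ with $|\mu|>1$ can be replaced by $T$, because
$T-\mu$ is injective on bounded sequences. So $f$ can be chosen in the compact
set of monic polynomials of degree $2p$ with all roots in the closed unit disk.
Suppose that this occurs for a sequence of values of $(F_1,\dots,F_M)$ tending
to zero. Then $a_t\to z^{tM+m}w_j$ for each $t$, and a limit $f$ of the
polynomials satisfies $f(z^M)=0$. This contradicts $|z|>1$. Taking the real or
the imaginary part, we obtain a real solution $e$ with $e_{tM+m}$ unbounded.

\textsc{Step 2.} Condition on the covariates and the starting pair, with
$\delta$ below the threshold. Since
$\wh\Sigma_{xy}^{(k)}=\wh\Sigma_{xx}^{(k)}\theta_0+\xi_k$, each $x_k$ is affine
in $\xi$. Thus the set of $\xi\in\mR^q$ for which $x_{tM+m}$ is bounded is
empty or an affine subspace. It is not all of $\mR^q$. Indeed, take an
$M$-periodic $y$ with $(y_{-1},y_0)=(e_{-1},e_0)$. Adding
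$\alpha^{-1}\wh\Omega y$ to $\xi$ adds $y_k-e_k$ to $x_k$, and this is
unbounded along $k=tM+m$. The set therefore lies in a hyperplane.

\textsc{Step 3.} Conditionally, $\sqrt n\,\xi$ is a sum of independent centered
vectors, with covariance
$\sigma^2\diag(\wh\Sigma_{xx}^{(1)},\dots,\wh\Sigma_{xx}^{(M)})
\to_p\sigma^2I_M\otimes\Sigma_{xx}$. The Lindeberg sum
$n^{-1}\sum_iE\{\|X_i\varepsilon_i\|^2\,1(\|X_i\varepsilon_i\|>n^{1/4})\mid X_i\}$
tends to zero in mean. Every subsequence has a further subsequence on which
both limits hold almost surely. There, by the Lindeberg--Feller theorem, the
conditional law tends to a nondegenerate normal law. Weak convergence to a law
with a density is uniform over convex Borel sets \citep{rao62}. Hence the
largest conditional probability of a hyperplane tends to zero in probability,
and bounded convergence gives (b). \qed

\scsubsection{Appendix A.3 Proof of Theorem \ref{thm:speed}}

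Lemma \ref{lem:roots} gives $\sqrt\gamma\le\rho<1$. Apply Lemma
\ref{lem:contract} to $e_k=x_k-\wh\theta^{(k)}$, with $k=m$, $l=tM$ and
$h=\sqrt\delta+1/t$. The resulting factor is at most
$(1+t)(\rho+1/t+\delta+\sqrt\delta)^{Mt}$. Since $(1+t)^{1/t}\le2$ and
$\rho+1/t\le2$, the stated bound holds with
\[
\eta_t=(1+t)^{1/t}(\rho+1/t)^M-\rho^M,\qquad
\zeta_n=2\{(2+\delta+\sqrt\delta)^M-2^M\}.
\]
For the optimal tunings, take $s\le\rho$ from Lemma \ref{lem:roots}. As
$\rho s=\gamma$, identity \eqref{eq:roots} gives
\begin{equation}\label{eq:two}
\alpha\lambda_p\ge(1-\rho)(1-s)\ge(1-\rho)^2,\qquad
\alpha\lambda_1\le(1+\rho)(1+s)\le(1+\rho)^2.
\end{equation}
Also, $\rho=\sqrt\gamma$ whenever the first term attains the maximum in
\eqref{eq:roots}.

\medskip\noindent\textbf{Proof of (a).} By \eqref{eq:two},
$\sqrt\kappa\le(1+\rho)/(1-\rho)$, which is the lower bound. At the stated
tuning the three terms in \eqref{eq:roots} coincide, so $\rho=\sqrt\gamma$.

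\medskip\noindent\textbf{Proof of (b).} Here $s=0$, so \eqref{eq:roots} is the
stated formula. By \eqref{eq:two}, $\kappa\le(1+\rho)/(1-\rho)$, with equality
at $\alpha=2/(\lambda_1+\lambda_p)$.

\medskip\noindent\textbf{Proof of (c).} The third term in \eqref{eq:roots} is
negative, and the case $\gamma=0$ follows from (b). For $\gamma>0$, either
$\rho=\sqrt\gamma$, or $\alpha\lambda_p=(1-\rho)(1-s)<1-\rho$. Both give
$\rho<1-\alpha\lambda_p$ when $\gamma<(1-\alpha\lambda_p)^2$. Finally,
$\rho\ge1-\sqrt{\alpha\lambda_p}$ by \eqref{eq:two}. Equality holds at
$\gamma=(1-\sqrt{\alpha\lambda_p})^2$, where the first two terms in
\eqref{eq:roots} coincide. \qed

\scsubsection{Appendix A.4 Proof of Theorem \ref{thm:ols}}

The columns of $P_2$ have the same complex span as the $\phi_{z,j}$ with
$z\ne1$, and $\chi_0(z)\ne0$ for these $z$. By \eqref{eq:fourier}, $H$ is well
defined, with $H\phi_{z,j}=z^2\chi_0(z)^{-1}\phi_{z,j}$ for $z\ne1$ and
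$H\phi_{1,j}=0$. Hence
\begin{equation}\label{eq:H}
HA=I_q-P_1P_1^\top,\qquad
\|(A_{22}^P)^{-1}\|=\|H\|=\max_{z\ne1}|\chi_0(z)|^{-1}.
\end{equation}
In particular, $\|H\|\to0$ as $\gamma\to\infty$. Since
$P_1^\top\wh BP_1=\wh\Sigma_{xx}$, we have $\wh WP_1=0$, and so
$\wh WHA=\wh W$.

Put $y=\wh\theta^*-\wh\theta_\ols^*$. As $A\wh\theta_\ols^*=0$, equation
\eqref{eq:stable} becomes
\begin{equation}\label{eq:center}
Ay+\alpha\wh By=\alpha\wh g.
\end{equation}
We have $P_1^\top A=0$, and $P_1^\top\wh g=0$ by the normal equations. Thus
$P_1^\top\wh By=0$, which gives $\wh Wy=y$. Multiplying \eqref{eq:center} by
$\wh WH$ now yields $y+\alpha\wh WH\wh By=\alpha\wh E$, which is
\eqref{eq:exact}.

Suppose that $\tau=\alpha\|H\|\|\wh W\|\|\wh B\|<1$. The same argument with $0$
in place of $\wh g$ shows that $\wh\Omega y=0$ forces $y=0$, so $\wh\Omega$ is
invertible. By \eqref{eq:exact},
\[
\|y-\alpha\wh E\|\le\tau\|y\|\le\frac{\tau}{1-\tau}\|\alpha\wh E\|.
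\]
The factor $\|\wh W\|\|\wh B\|$ does not involve $\alpha$ or $\gamma$, and it
is $O_p(1)$ by the law of large numbers. Therefore $\tau=O_p(\alpha\|H\|)$,
which proves (a) and (b). \qed

\scsubsection{Appendix A.5 Proof of Theorem \ref{thm:clt}}

Put $\theta_0^*=\one_M\otimes\theta_0$. Since $A\theta_0^*=0$ and
$\wh\Sigma_{xy}^*=\wh B\theta_0^*+\xi$, equation \eqref{eq:stable} becomes
\begin{equation}\label{eq:truth}
\wh\Omega(\wh\theta^*-\theta_0^*)=\alpha\xi.
\end{equation}
The central limit theorem gives
$\sqrt n\,\xi\to_dN_q(0,\sigma^2I_M\otimes\Sigma_{xx})$. By Slutsky's theorem
and \eqref{eq:fourier}, $\sqrt N(\wh\theta^*-\theta_0^*)$ has a centered normal
limit with covariance
\[
\sigma^2M\alpha^2\,\Omega^{-1}(I_M\otimes\Sigma_{xx})(\Omega^{-1})^\top
=\sigma^2M\sum_{j,z}\frac{\alpha^2\lambda_j}{|\chi_j(z)|^2}\,
\phi_{z,j}\bar\phi_{z,j}^\top.
\]
Every diagonal block of $\phi_{z,j}\bar\phi_{z,j}^\top$ equals
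$w_jw_j^\top/M$, and this proves \eqref{eq:V}. The same observation, applied to
$HH^\top$, gives $Md_\gamma^2=\sum_{z\ne1}|\chi_0(z)|^{-2}$.

Since $\chi_j(1)=\alpha\lambda_j$, the terms with $z=1$ in \eqref{eq:V} sum to
$\Sigma_{xx}^{-1}$. On the unit circle,
$2\operatorname{Re}\{\chi_0(z)/z\}=-(1+\gamma)|z-1|^2$, so
\[
|\chi_j(z)|^2=|\chi_0(z)/z+\alpha\lambda_j|^2
=|\chi_0(z)|^2-\alpha\lambda_j(1+\gamma)|z-1|^2+\alpha^2\lambda_j^2.
\]
For $z\ne1$, the reciprocal is
$|\chi_0(z)|^{-2}+\alpha\lambda_j(1+\gamma)|z-1|^2|\chi_0(z)|^{-4}+O(\alpha^2)$.
This proves \eqref{eq:expand}.

Finally, let $\alpha=\alpha_n\to0$. We have
$\sqrt N(\wh\theta_\ols-\theta_0)\to_dN_p(0,\sigma^2\Sigma_{xx}^{-1})$, and
hence $\wh g=\xi-\wh B(\wh\theta_\ols^*-\theta_0^*)=O_p(n^{-1/2})$. Theorem
\ref{thm:ols}(a) then gives
$\sqrt N(\wh\theta^*-\wh\theta_\ols^*)=O_p(\alpha_n)$, and the last claim
follows. \qed

\renewcommand{\theequation}{B.\arabic{equation}}
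\setcounter{equation}{0}
\scsection{APPENDIX B}

\begin{lemma}\label{lem:roots}
There is a number $s$ with $0\le s\le\sqrt\gamma\le\rho$ and $\rho s=\gamma$
such that
\begin{equation}\label{eq:roots}
\rho+s=\max\{2\sqrt\gamma,\ 1+\gamma-\alpha\lambda_p,\ \alpha\lambda_1-1-\gamma\}.
\end{equation}
Moreover, $\rho<1$ if $\gamma<1$ and $\alpha\lambda_1<2(1+\gamma)$, while
$\rho>1$ if $\gamma>1$ or $\alpha\lambda_1>2(1+\gamma)$.
\end{lemma}

\begin{proof}
The roots of $\chi_j$ have product $\gamma\ge0$ and sum
$1+\gamma-\alpha\lambda_j$. They are either complex conjugates or real and not
of opposite signs. So their moduli have product $\gamma$ and sum
$\max\{2\sqrt\gamma,|1+\gamma-\alpha\lambda_j|\}$. For a fixed product, the
larger modulus increases with this sum. Maximizing over $j$ gives
\eqref{eq:roots}, with $s$ the smaller modulus. Subtracting from $1+\gamma$, we
get
\[
(1-\rho)(1-s)=\min\{(1-\sqrt\gamma)^2,\ \alpha\lambda_p,\
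2(1+\gamma)-\alpha\lambda_1\}.
\]
The remaining claims follow from the sign of the right side and from
$s\le\sqrt\gamma\le\rho$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $\rho\le1$, $h>0$ and $\delta\le h^2$. Every solution of \eqref{eq:err}
satisfies, for $k,l\ge0$,
\[
\|e_{k+l}\|\le(1+1/h)(\rho+\delta+h)^l(\|e_k\|+\|e_{k-1}\|).
\]
\end{lemma}

\begin{proof}
Let $z_j$ and $z_j'$ be the roots of $\chi_j$, and put
$R=\sum_jz_jw_jw_j^\top$ and $S=\sum_jz_j'w_jw_j^\top$. Then
$R+S=(1+\gamma)I_p-\alpha\Sigma_{xx}$, $SR=\gamma I_p$ and
$\|R\|,\|S\|\le\rho$. With $u_k=e_k-Re_{k-1}$, recurrence \eqref{eq:err}
factors as
\[
e_k=Re_{k-1}+u_k,\qquad u_k=Su_{k-1}+F_ke_{k-1}.
\]
The triangle inequality gives
\begin{align*}
h\|e_k\|+\|u_k\|&\le\{h\rho+(1+h)\delta\}\|e_{k-1}\|+(1+h)\rho\|u_{k-1}\|\\
&\le(\rho+\delta+h)(h\|e_{k-1}\|+\|u_{k-1}\|).
\end{align*}
Iterate this $l$ times, use $\|u_k\|\le\|e_k\|+\|e_{k-1}\|$, and divide by $h$.
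\end{proof}

\renewcommand{\bibsection}{}
\scsection{REFERENCES}
\end{document}
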